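# Propagation of 2-Monotone Lower Probabilities Under a Single Markov Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

Chrisman's algorithm computes exact posterior bounds for a 2-monotone lower probability whose Möbius and commonality transforms both factor over decomposable graphs. This paper shows that either factorization alone is enough. With $n$ cliques of at most $N$ configurations each, all marginal posteriors are obtained in $O(n3^N)$ operations. Under the Strong Exponential Time Hypothesis, the base 3 is optimal in both cases. Sparse non-negative Möbius potentials also admit approximation in randomized polynomial time, while the corresponding problem for Dempster's rule is NP-hard.

## 1 Introduction

Let $\Omega$ be a finite set and $\mathcal P$ a non-empty set of distributions on it. Once an event $E$ has been observed, the least probability that $\mathcal P$ allows for an event $A$ is

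$$\underline P(A|E)=\inf\{P(A|E):P\in\mathcal P,\ P(E)>0\}.\tag{1}$$

This is the basic quantity of robust Bayesian inference. It has a closed form when $\mathcal P$ is described by a 2-monotone lower probability [9, 23], but on a space of many variables the terms of that form are themselves very large sums.

Chrisman [7], building on [6], evaluated these sums on junction trees. His Theorems 4 and 5 give exact marginal posteriors provided that *two* transforms of the prior, the Möbius transform and the commonality transform, each factor over a decomposable graph. He identified this double Markov condition as a serious limitation, and also asked what could be gained from sparse potentials. The limitation is indeed severe. We show that almost every belief function built from local pieces on a connected graph, in either of the two standard ways, has its other transform factoring only over the complete graph. The algorithm of [7] then needs a table indexed by all subsets of the joint space.

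Each factorization also has a literature of its own. Products of commonality functions arise from Dempster's rule and are propagated by the method of Shenoy and Shafer [22]. Products of Möbius assignments are the decomposable compositional models of Jiroušek, Vejnarová and Daniel [14], for which local conditioning was studied in [12, 13]. The conditionals computed in these works are not the bound (1). Marginals on sets of variables that span several cliques can be found by enlarging cliques [24]. General devices, such as the tree automata used for probabilistic databases [2], could be adapted to give some cost of the form $2^{O(N)}$ per clique. We know of no earlier work that computes (1) from a single factorization or determines the cost of doing so.

This paper removes one of the two Markov conditions, and it does not matter which. The new algorithm propagates nested pairs of sets, with signs that turn out to factor over every junction tree (Theorems 1 and 2). Potentials may be negative, so the result covers 2-monotone priors that are not belief functions. The cost per clique is $3^N$, compared with $2^N$ when both conditions hold, and Theorem 3 shows that this is optimal under the Strong Exponential Time Hypothesis (SETH). For binary variables and cliques of size $k$, the cost is thus $3^{2^k}$. Doubly exponential lower bounds in the treewidth are known for other problems, e.g., [10]; the bound here also fixes the base. Theorem 4 treats sparse potentials.

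## 2 Lower Probability

Throughout, $\subset$ allows equality and $\mathbf 1[\cdot]$ is the indicator of a statement. A function $\underline P:2^\Omega\to[0,1]$ is a *2-monotone lower probability* if $\underline P(\emptyset)=0$, $\underline P(\Omega)=1$, and

$$\underline P(A)+\underline P(B)\le \underline P(A\cup B)+\underline P(A\cap B)$$

for all $A,B$. Its upper probability is $\overline P(A)=1-\underline P(\bar A)$, and $\mathcal P$ in (1) is the set of distributions dominating $\underline P$. If $\overline P(E)>0$, then

$$\underline P(A|E)=\frac{\underline P(A\cap E)}{\underline P(A\cap E)+\overline P(\bar A\cap E)},\tag{2}$$

where the value is taken to be 1 if $\overline P(\bar A\cap E)=0$. The right side is clearly a lower bound. It is attained because, for any chain of events, some member of $\mathcal P$ agrees with $\underline P$ on the chain [21]; take the chain $A\cap E\subset A\cup\bar E$. Upper posteriors follow from $\overline P(A|E)=1-\underline P(\bar A|E)$.

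The *Möbius transform* $m$ and the *commonality transform* $Q$ are determined by

$$\underline P(H)=\sum_{B\subset H}m(B),\qquad Q(B)=\sum_{A\supset B}m(A).$$

We have $m(\emptyset)=0$. If $m\ge0$, then $\underline P$ is a *belief function* [19]. From $\sum_{B\subset A}(-1)^{|B|}=\mathbf 1[A=\emptyset]$ one obtains the usual identities

$$\overline P(H)=\sum_{A\cap H\neq\emptyset}m(A)=-\sum_{\emptyset\ne B\subset H}(-1)^{|B|}Q(B),\tag{3}$$

$$m(B)=\sum_{A\supset B}(-1)^{|A|+|B|}Q(A).\tag{4}$$

## 3 Joint Lower Probability

Let $\mathbf V$ be a finite set of variables, each with a finite range containing 0 and 1. For $\mathbf C\subset\mathbf V$, let $\Omega_{\mathbf C}$ be the set of configurations of $\mathbf C$. Thus $\Omega=\Omega_{\mathbf V}$, and $\Omega_\emptyset$ has one point. As in [7], $A_{\mathbf C}$ is the projection of a set $A$ to $\mathbf C$, and $Y^\uparrow\subset\Omega$ is the cylinder over $Y\subset\Omega_{\mathbf C}$.

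A *nested pair* on $\mathbf C$ is a pair $(A,B)$ with $B\subset A\subset\Omega_{\mathbf C}$. We identify it with the function $c=\mathbf 1_A+\mathbf 1_B$, which takes values in $\{0,1,2\}$. Projecting both sets amounts to maximizing $c$ over the discarded variables. The *sign* of the pair is

$$\operatorname{sg}(c)=(-1)^{\sum_x c(x)}=(-1)^{|A|+|B|}.$$

Two projections do not determine a nested pair, but they do give the total sign of all its candidates in a simple form.

**Lemma 1** *Let $f$ and $g$ be nested pairs on $\mathbf U$ and $\mathbf W$ with the same projection $h$ to $\mathbf U\cap\mathbf W$. The sum of $\operatorname{sg}(c)$ over all nested pairs $c$ on $\mathbf U\cup\mathbf W$ with projections $f$ and $g$ is $\operatorname{sg}(f)\operatorname{sg}(g)\operatorname{sg}(h)$.*

*Proof.* Both sides are products over the configurations of $\mathbf U\cap\mathbf W$, so fix one configuration. Then $c$ is a matrix with row maxima $f$, column maxima $g$, and largest entry $h$. Let $I_a$ and $J_a$ be the sets of rows and columns with maximum $a$. We must show that the signed count of these matrices is $(-1)^{|I_1|+|J_1|+h}$. This is trivial for $h=0$.

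Let $h=1$, so that $I_1$ and $J_1$ are non-empty. Use inclusion–exclusion over the sets $I'\subset I_1$ and $J'\subset J_1$ of rows and columns permitted to contain a 1. An unconstrained entry contributes a factor $1-1=0$. The count is therefore

$$\sum_{I',J'}(-1)^{|I_1\setminus I'|+|J_1\setminus J'|}\,\mathbf 1[I'=\emptyset\text{ or }J'=\emptyset]=-(-1)^{|I_1|+|J_1|}.$$

Let $h=2$, so that $I_2$ and $J_2$ are non-empty. If some entry in $I_2\times J_2$ is less than 2, exchange the values 0 and 1 at the first such entry. This involution preserves all maxima and reverses the sign. Only matrices equal to 2 throughout $I_2\times J_2$ remain, and their other entries are 0 or 1. Apply the same inclusion–exclusion. If $I'\neq\emptyset$, there is an unconstrained entry in $I'\times J_2$, and if $J'\ne\emptyset$, there is one in $I_2\times J'$. Only $I'=J'=\emptyset$ contributes, giving $(-1)^{|I_1|+|J_1|}$. ∎

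## 4 Graphical Decomposition

Let $\mathcal G$ be a decomposable graph on $\mathbf V$ with set of maximal cliques $\mathcal C$. Fix a junction tree, that is, a tree on $\mathcal C$ in which the cliques containing any one variable are connected. Each edge carries a *separator*, the intersection of its ends, and $\mathcal S$ lists the separators with multiplicity. Components of $\mathcal G$ are joined by empty separators. Put

$$n=|\mathcal C|,\qquad N=\max_{\mathbf C\in\mathcal C}|\Omega_{\mathbf C}|.$$

A *rectangle* is a set of the form $\bigcap_{\mathbf C}(A^{\mathbf C})^\uparrow$ with $A^{\mathbf C}\subset\Omega_{\mathbf C}$. The smallest rectangle containing $A$ is ${}^\square A=\bigcap_{\mathbf C}(A_{\mathbf C})^\uparrow$. It has the same clique projections as $A$.

A family $(A^{\mathbf C})$ is *consistent* if neighboring members have equal projections to their separator. In a consistent family, any element of any member extends, clique by clique along the tree, to a point of the corresponding rectangle. Hence $R\mapsto(R_{\mathbf C})$ is a bijection from rectangles to consistent families (cf. [4]). It preserves inclusion in both directions.

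**Definition 1** *Given real potentials $\phi_{\mathbf C}$ on the non-empty subsets of each $\Omega_{\mathbf C}$, write $\Phi(A)=\prod_{\mathbf C}\phi_{\mathbf C}(A_{\mathbf C})$.*

1. *$\underline P$ is $m$-Markov if $m=\Phi$ on non-empty rectangles and $m=0$ on all other sets.*
2. *$\underline P$ is $Q$-Markov if $Q=\Phi$ on all non-empty sets.*

These are the two halves of Equation (8) of [7], with each separator potential absorbed into a neighboring clique. That paper assumes both halves, possibly on different graphs.

Each half comes with a simple construction of belief functions. In both, $Z>0$ is a normalizing constant that is absorbed into one potential.

* **Composition.** Choose non-negative potentials, and set $m=\Phi/Z$ on non-empty rectangles and $m=0$ elsewhere. The result is $m$-Markov.
* **Dempster's rule.** Choose weights $w_{\mathbf C}(F)\ge0$ on the non-empty sets $F\subset\Omega_{\mathbf C}$, and call those with positive weight *focal*. For $A\neq\emptyset$, let $Zm(A)$ be the sum of $\prod_{\mathbf C}w_{\mathbf C}(F^{\mathbf C})$ over all families with $\bigcap_{\mathbf C}(F^{\mathbf C})^\uparrow=A$. The result is $Q$-Markov, with $\phi_{\mathbf C}(A)=\sum_{F\supset A}w_{\mathbf C}(F)$ before normalization.

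Neither construction yields the other half, except by accident.

**Proposition 1** *Let $\mathcal G$ be connected. For almost all positive potentials, composition gives a belief function that is $Q$-Markov only on the complete graph. For almost all positive weights, Dempster's rule gives one that is $m$-Markov only on the complete graph.*

*Proof.* Fix two variables $\mathbf u,\mathbf v$. Consider four non-empty product sets $X^{ab}$, $a,b\in\{0,1\}$, whose $\mathbf u$-factor depends only on $a$, whose $\mathbf v$-factor depends only on $b$, and whose other factors are fixed. Product sets are rectangles for every graph. So if $f$ factors on the rectangles of a graph in which $\mathbf u$ and $\mathbf v$ are not adjacent, then

$$f(X^{00})f(X^{11})=f(X^{01})f(X^{10}).\tag{5}$$

Take $f=ZQ$ for composition and $f=Zm$ for Dempster's rule. Then (5) is a polynomial equation in the parameters. It suffices to violate it, for each pair $\mathbf u,\mathbf v$, at one non-negative parameter point. Unspecified parameters below are zero.

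For composition, give potential 1 to $\{\mathbf 0\}$ and to $\Omega_{\mathbf C}$ in each clique. All separators are non-empty, so $f(\{x\})=1+\mathbf 1[x=\mathbf 0]$. The singletons with $\mathbf u=a$, $\mathbf v=b$ and all other variables 0 violate (5).

For Dempster's rule, let the $\mathbf u$-factor and $\mathbf v$-factor be $\{0\}$ at index 0 and the whole range at index 1. Cliques not mentioned below have weight 1 on their whole space.

If $\mathbf u,\mathbf v$ are adjacent in $\mathcal G$, give weight 1 to $\{\mathbf u=\mathbf v=0\}$ and to $\Omega_{\mathbf C}$ in one clique containing both. With all other factors full, (5) reads $1=0$.

Otherwise take a shortest path $\mathbf u,\mathbf w_1,\dots,\mathbf w_d,\mathbf v$. Its edges lie in distinct cliques. In the first, give weight 1 to $\{\mathbf u=\mathbf w_1=0\}$ and to the whole space. Do likewise for $\mathbf w_d,\mathbf v$ in the last. In the others, give weight 1 to $\{\mathbf w_i=0\Leftrightarrow\mathbf w_{i+1}=0\}$. Use the factor $\{0\}$ for each $\mathbf w_i$ and full factors off the path. Then $f(X^{11})=0$, while the other three values are 1. ∎

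We now express both bounds through a single set of potentials. For a rectangle $R$, define

$$\chi(R)=\prod_{\mathbf C\in\mathcal C}(-1)^{|R_{\mathbf C}|}\prod_{\mathbf S\in\mathcal S}(-1)^{|R_{\mathbf S}|}.$$

**Lemma 2** *For rectangles $R'\subset R$,*

$$\sum_{\substack{B\subset A\\ {}^\square A=R,\ {}^\square B=R'}}(-1)^{|A|+|B|}=\chi(R)\chi(R').\tag{6}$$

*In particular, taking $R'=\emptyset$,*

$$\sum_{{}^\square A=R}(-1)^{|A|}=\chi(R).\tag{7}$$

*Proof.* The claim is that the total sign of the nested pairs with a given consistent family of projections is the product of the signs on all cliques and separators. We use induction on the tree, the case of one node being trivial. Remove a leaf $\mathbf C$, and let $\mathbf U$ be the union of the other cliques. Then $\mathbf U\cap\mathbf C$ is the separator of the leaf. Group the pairs by their projection $f$ to $\mathbf U$. By Lemma 1, each group sums to $\operatorname{sg}(f)$ times the prescribed signs at the leaf and its separator. The induction hypothesis evaluates the sum over $f$. ∎

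**Theorem 1** *Let $H$ be a rectangle, and let $R,R'$ range over non-empty rectangles. If $\underline P$ is $m$-Markov, then*

$$\underline P(H)=\sum_{R\subset H}\Phi(R),\qquad \overline P(H)=-\sum_R\ \sum_{R'\subset R\cap H}\Phi(R)\chi(R').\tag{8}$$

*If $\underline P$ is $Q$-Markov, then*

$$\overline P(H)=-\sum_{R\subset H}\Phi(R)\chi(R),\qquad \underline P(H)=\sum_R\ \sum_{R'\subset R\cap H}\Phi(R)\chi(R)\chi(R').\tag{9}$$

*Proof.* A set $B$ lies in a rectangle exactly when ${}^\square B$ does. The first formula of (8) is the definition of $m$. For the second, (3) gives

$$\overline P(H)=-\sum_R\Phi(R)\sum_{\emptyset\ne B\subset R\cap H}(-1)^{|B|}.$$

Group the sets $B$ by ${}^\square B$ and apply (7).

In the $Q$-Markov case, $Q(A)=\Phi({}^\square A)$ for $A\ne\emptyset$. The first formula of (9) follows from (3) and (7). By (4),

$$\underline P(H)=\sum_{\emptyset\ne B\subset H}\ \sum_{A\supset B}(-1)^{|A|+|B|}\Phi({}^\square A).$$

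Group the pairs by $({}^\square A,{}^\square B)$ and apply (6). ∎

The first formula in each of (8) and (9) is what [7] propagates. The second formula in each replaces the missing Markov condition.

### 4.1 Propagation

Each of the four summands is a product of local terms. A *state* of a clique or separator is a nested pair $(A,B)$ on it with $B\neq\emptyset$. There are four kinds of pass, which differ in the states they allow and in a local sign $s$.

| Pass | Prior | States | $s(A,B)$ | Computes |
|---|---|---|---|---|
| 1 | $m$-Markov | $A=B$ | $1$ | $\underline P$ |
| 2 | $m$-Markov | all | $(-1)^{\lvert B\rvert}$ | $-\overline P$ |
| 3 | $Q$-Markov | $A=B$ | $(-1)^{\lvert B\rvert}$ | $-\overline P$ |
| 4 | $Q$-Markov | all | $(-1)^{\lvert A\rvert+\lvert B\rvert}$ | $\underline P$ |

Initialize $\theta_{\mathbf C}(A,B)=\phi_{\mathbf C}(A)\,s(A,B)$. The message from $\mathbf C$ to a neighbor $\mathbf D$, across $\mathbf S=\mathbf C\cap\mathbf D$, is

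$$\mu_{\mathbf C\to\mathbf D}(\gamma)=s(\gamma)\sum_{\alpha:\ \alpha_{\mathbf S}=\gamma}\theta_{\mathbf C}(\alpha)\prod_{\mathbf D'\ne\mathbf D}\mu_{\mathbf D'\to\mathbf C}(\alpha_{\mathbf C\cap\mathbf D'}),\tag{10}$$

where $\mathbf D'$ runs over the neighbors of $\mathbf C$. Messages are sent toward a root and then away from it. Each clique finally forms

$$\beta_{\mathbf C}(\alpha)=\theta_{\mathbf C}(\alpha)\prod_{\mathbf D}\mu_{\mathbf D\to\mathbf C}(\alpha_{\mathbf C\cap\mathbf D}).$$

This is the division-free scheme of Shafer and Shenoy [20], so cancellation among signed terms causes no difficulty.

By induction from the leaves, a message sums over all consistent families of states in the sending subtree that project to $\gamma$. It follows that

$$\beta_{\mathbf C}(\alpha)=\sum\ \prod_{\mathbf D\in\mathcal C}\theta_{\mathbf D}(\alpha^{\mathbf D})\prod_{\mathbf S\in\mathcal S}s(\alpha^{\mathbf S}),\tag{11}$$

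where the sum is over all consistent families of states with $\alpha^{\mathbf C}=\alpha$, and $\alpha^{\mathbf S}$ is the common projection to $\mathbf S$.

### 4.2 Incorporation of Evidence

As in [7], evidence is an intersection $E=\bigcap_{\mathbf C}(E^{\mathbf C})^\uparrow$ of local observations. It is entered by setting $\theta_{\mathbf C}(A,B)$ to zero whenever $B\not\subset E^{\mathbf C}$. Only the inner set is tested. These updates commute, so observations may arrive in any order.

**Theorem 2 (Exact propagation)** *Let $\underline P$ be a 2-monotone lower probability that is $m$-Markov or $Q$-Markov. Enter the evidence $E$ and run the two corresponding passes. For every clique $\mathbf C$ and every $Y\subset\Omega_{\mathbf C}$,*

$$\sum_{(A,B):\,B\subset Y}\beta_{\mathbf C}(A,B)=\begin{cases}\ \ \underline P(Y^\uparrow\cap E)&\text{in passes 1 and 4},\\ -\overline P(Y^\uparrow\cap E)&\text{in passes 2 and 3}.\end{cases}\tag{12}$$

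*If $\overline P(E)>0$, all the posteriors $\underline P(Y^\uparrow|E)$ and $\overline P(Y^\uparrow|E)$ are thereby computed exactly in $O(n3^N)$ arithmetic operations. If no potential has more than $t$ non-zero entries, $O(n(t+N)2^N)$ operations suffice.*

*Proof.* Consistent families of states correspond to pairs of non-empty rectangles $R'\subset R$, with $R'=R$ in passes 1 and 3. The evidence and the restriction $B\subset Y$ together say that $R'$ lies in the rectangle $H=Y^\uparrow\cap E$. In the four passes, the product in (11) is respectively

$$\Phi(R),\qquad \Phi(R)\chi(R'),\qquad \Phi(R)\chi(R),\qquad \Phi(R)\chi(R)\chi(R').$$

Theorem 1 now gives (12), and (2) gives the posteriors.

A clique has at most $3^N$ states. At most $t2^N$ of them have $\phi_{\mathbf C}(A)\neq0$, and the others can be skipped. At a node of degree $d$, the products that omit one incoming message take $O(d)$ operations per state, using prefix and suffix products. The degrees sum to $2(n-1)$. To read off (12), first sum out $A$. Then form all subset sums, one element of $\Omega_{\mathbf C}$ at a time, in $O(N2^N)$ operations. ∎

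Suppose the potentials are fractions over a common denominator, with all integers involved having at most $\ell$ bits. Each quantity in a pass is a signed sum of at most $3^{nN}$ products of at most $n$ entries. The running time, including indexing, is therefore the operation count times $(nN\ell)^{O(1)}$.

## 5 The Cost of Propagation

### 5.1 Lower Bounds

SETH [11] asserts that for every $\eta>0$ there is an $r$ such that satisfiability of $r$-CNF formulas in $v$ variables cannot be decided in time $O(2^{(1-\eta)v})$. Under this hypothesis, the bases 3 and 2 in Theorem 2 are both best possible.

**Theorem 3 (Optimality)** *Assume SETH, and let $0<\epsilon<1$. No algorithm computes a single posterior $\underline P(\mathbf x=1|E)$ exactly*

*(a) in time $(3-\epsilon)^N(n\ell)^{O(1)}$ for $m$-Markov priors;*

*(b) in time $(3-\epsilon)^N(n\ell)^{O(1)}$ for $Q$-Markov priors, even those given by Dempster's rule with at most two focal sets per clique, supplied along with the potentials;*

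*(c) in time $(2-\epsilon)^N(n\ell)^{O(1)}$ for $m$-Markov priors whose potentials are lists of at most two non-zero entries.*

*This remains true when the prior is a belief function, all variables are binary, the evidence consists of observed values, and $\underline P(E)>0$.*

We prove the three parts together. The plan is to store an assignment to about $N\log_2 3$ Boolean variables, or $N$ in part (c), in the state of one clique, and to let neighboring cliques check the clauses. The obstacle is that each neighbor sees only a projection of that state. Lemma 4 overcomes this by leaving a small fraction of the configurations unused.

Let $\Lambda=\{0,1,2\}$ in parts (a) and (b), let $\Lambda=\{1,2\}$ in part (c), and put $q=|\Lambda|$. For a finite set $U$ of *cells*, identify a word $c\in\Lambda^U$ with a nested pair $(A,B)$ as before. In part (c), this forces $A=U$.

A *test* is a pair $(K,D)$ of subsets of $U$, and its *width* is $|K\cup D|$. A word *triggers* the test if $A\cap K=\emptyset$ and $B\cap D=\emptyset$. Given a list of tests, let $\tau(c)$ be the number that $c$ triggers, and define the polynomial

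$$\Psi(\lambda)=\sum_{c\in\Lambda^U,\ B\ne\emptyset}s(c)(1+\lambda)^{\tau(c)}.$$

Here $s(c)=(-1)^{|B|}$ in parts (a) and (c), and $s(c)=(-1)^{|A|+|B|}$ in part (b). Thus $\Psi(-1)$ is a signed count of the words that trigger nothing.

The first lemma uses two known devices: encoding groups of variables in blocks, as in [16], and cancelling unwanted configurations by an extra element in each block, as in the parity reductions of [8].

**Lemma 3** *Fix $r$ and a positive multiple $b$ of $q$, and let $g=\lfloor\log_2(b!/((b/q)!)^q)\rfloor$. From an $r$-CNF formula in $gL$ variables, one can construct in polynomial time tests of width at most $r(b+1)$ on $L(b+1)$ cells, such that $|\Psi(-1)|$ is the number of satisfying assignments.*

*Proof.* Choose $2^g$ *codewords* in $\Lambda^b$, each using every letter equally often, to represent the assignments to $g$ variables. All codewords have the same sum $\sigma\ge b$. Divide the variables into $L$ groups of size $g$. Give each group a *block* of $b$ cells and one further *switch* cell.

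For a word $u$ on some of the cells, *forbidding $u$* means adding the test $(u^{-1}(0),u^{-1}(1))$. This test is triggered exactly when $c\le u$ on those cells. Forbid the following:

1. on each block, every non-codeword of sum at most $\sigma$;
2. on each switch, the letter 0, if $q=3$;
3. on each block together with its switch, every codeword followed by the letter 1;
4. for each clause, every tuple of codewords that falsifies it, on the at most $r$ blocks involved.

In a word that triggers nothing, each switch is 1 or 2. Each block is either a codeword or *heavy*, meaning that its sum exceeds $\sigma$. In both cases the block contains a 2, so $B\ne\emptyset$ automatically.

A heavy block lies below no codeword, so it cannot trigger a test of type 3. Exchanging 1 and 2 at the switch of the first heavy block is therefore an involution on the untriggering words that have a heavy block. It fixes $A$ and changes $|B|$ by one, so these words cancel.

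Now let every block be a codeword. A codeword lies below no other word of sum at most $\sigma$. Hence no test of type 1 is triggered, type 3 forces every switch to be 2, and type 4 says precisely that the formula is satisfied. The surviving words all have the same $|A|$ and $|B|$, and so the same sign. ∎

The next lemma combines the syndrome map of a Hamming code with a small set that contains a translate of every set of $\rho$ points. Such *universal sets* are studied in [1, 15].

**Lemma 4** *Fix $\rho\ge1$ and $\delta>0$. For all large $k$, one can construct in time $2^{O(k)}$ a set $U\subset\{0,1\}^k$ with $|U|\ge(1-\delta)2^k$ and the following property. For any $\rho$ points of the cube, there is a coordinate whose flipping takes all of them to points outside $U$.*

*Proof.* Choose $a$ with $\rho2^{-a}\le\delta$, and let $\Gamma=(\mathbb F_2^a)^\rho$. For $k\ge|\Gamma|$, let $h_1,\dots,h_k$ be a list containing every element of $\Gamma$. The linear map $h(p)=\sum_ip_ih_i$ from $\mathbb F_2^k$ to $\Gamma$ is onto. Let $U$ consist of the points $p$ for which all $\rho$ components of $h(p)$ are non-zero. Its density is $(1-2^{-a})^\rho\ge1-\delta$.

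Given $p^1,\dots,p^\rho$, choose $i$ so that, for each $j$, the $j$th component of $h_i$ equals that of $h(p^j)$. Flipping coordinate $i$ of $p^j$ makes this component zero. ∎

The flipping property passes to subsets of $U$.

**Lemma 5** *Let $\emptyset\neq U\subset\{0,1\}^k$ and $N=2^k$. Let $(K_j,D_j)$, $1\le j\le J$, be tests on $U$ of width less than $N/2$. Suppose that, for each $j$, flipping some coordinate $i_j$ takes every cell of $K_j\cup D_j$ outside $U$.*

*Then $\Psi(-1)$ can be computed from $J+1$ posteriors of the kind in the corresponding part of Theorem 3. Each instance has cliques of at most $N$ configurations, $n=J+2$, and $\ell=(NJ)^{O(1)}$. The additional time is $2^N(NJ)^{O(1)}$ in parts (a) and (b), and $(NJ)^{O(1)}$ in part (c).*

*Proof.* The junction tree is a star. Its center $\mathbf C_0$ consists of binary variables $\mathbf y_1,\dots,\mathbf y_k$. The leaf $\mathbf C_j$ is obtained from $\mathbf C_0$ by replacing $\mathbf y_{i_j}$ with a new binary variable $\mathbf z_j$. All of these are maximal cliques. The evidence $E$ is that $\mathbf z_j=1$ for every $j$.

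Let $\pi_j$ delete coordinate $i_j$. By the flipping hypothesis, a cell $p\in U$ satisfies $\pi_jp\in\pi_jK_j$ exactly when $p\in K_j$, and likewise for $D_j$. For $Y\subset\{0,1\}^{k-1}$, define two subsets of $\Omega_{\mathbf C_j}$, both projecting to $Y$:

$$F_j^0(Y)=Y\times\{1\},\qquad F_j^1(Y)=\{(y,\mathbf 1[y\notin\pi_jD_j]):y\in Y\}.$$

Fix a positive integer $\lambda$. For a set $T$ of tests, write $K_T=\bigcup_{j\in T}K_j$ and $D_T=\bigcup_{j\in T}D_j$. Below, values assigned to the same set are added, and unmentioned sets get zero.

*Part (a).* Use composition. At the center, give potential 1 to every non-empty $A\subset U$. At leaf $j$, for each non-empty $Y$, give 1 to $F_j^0(Y)$, and give $\lambda$ to $F_j^1(Y)$ if $Y\cap\pi_jK_j=\emptyset$.

Multiply out the leaf potentials. A term is a choice of $A$ and of the set $T$ of leaves that use $F^1_j$, subject to $A\cap K_T=\emptyset$. Its weight is $\lambda^{|T|}$. Its rectangle has exactly one point over each $p\in A$, and this point lies in $E$ exactly when $p\notin D_T$. The indicator that the rectangle meets $E$ is therefore

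$$-\sum_{\emptyset\ne B\subset A\setminus D_T}(-1)^{|B|}.$$

For fixed $(A,B)$, the permitted sets $T$ are the subsets of the triggered tests. Summing over them gives $Z\overline P(E)=-\Psi(\lambda)$.

*Part (c).* Keep only $A=U$ at the center and only $Y=\pi_jU$ at leaf $j$. The same calculation gives $Z\overline P(E)=-\Psi(\lambda)$.

*Part (b).* Use Dempster's rule. The center has weight 1 on $U$. Leaf $j$ has weight 1 on $F_j^0(\{0,1\}^{k-1})$ and weight $\lambda$ on $F_j^1(\{0,1\}^{k-1}\setminus\pi_jK_j)$.

If $T$ is the set of leaves making the second choice, the intersection has exactly one point over each cell of $U\setminus K_T$. It is a non-empty subset of $E$ exactly when $U\setminus K_T$ is non-empty and disjoint from $D_T$. The indicator of this condition is

$$\sum_{\substack{\emptyset\ne B\subset A\subset U\setminus K_T\\ B\cap D_T=\emptyset}}(-1)^{|A|+|B|},$$

because the sum over $A$ vanishes unless $B=U\setminus K_T$. Multiplying by $\lambda^{|T|}$ and summing over $T$ gives $Z\underline P(E)=\Psi(\lambda)$.

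In all three parts, the choice $T=\emptyset$ shows that $\underline P(E)>0$. Add an isolated binary variable $\mathbf x$ with mass $1/2$ on each singleton. By (2),

$$\underline P(\mathbf x=1|E)=\frac{\underline P(E)}{\underline P(E)+\overline P(E)}.$$

Run pass 1 in parts (a) and (c), or pass 3 in part (b), on the unnormalized potentials. Without evidence this gives $Z$. With evidence it gives the one of $\underline P(E)$ and $\overline P(E)$ that was not expressed through $\Psi$ above. These passes have at most $2^N$ states per clique, and only two are needed in part (c). They and the construction of the potentials fit within the stated time.

The posterior now determines the remaining bound, and hence $\Psi(\lambda)$. Since $\deg\Psi\le J$, interpolation from $\lambda=1,\dots,J+1$ gives $\Psi(-1)$. Finally, $Z\le2^N(J+2)^J$, which bounds $\ell$. ∎

*Proof of Theorem 3.* Suppose an algorithm runs in time $q^{(1-\eta)N}(n\ell)^{O(1)}$ for some $0<\eta<1$. If $q=3$, decrease $\eta$ so that $3^{1-\eta}\ge2$. In Lemma 3, Stirling's formula gives $g/(b+1)\to\log_2q$ as $b\to\infty$. Fix $b$ and $\delta>0$ with

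$$(1-\delta)\frac g{b+1}>(1-\eta/2)\log_2q.$$

Now fix any $r$, and apply Lemma 4 with $\rho=r(b+1)$. For large $k$ and $N=2^k$, the resulting set has room for $L_k=\lfloor(1-\delta)N/(b+1)\rfloor$ blocks and their switches. Discard its other cells. The number $v_k=gL_k$ of variables that can be encoded satisfies $v_k\ge(1-\eta/2)N\log_2q$ for large $k$. By Lemmas 3 and 5, any $r$-CNF formula in $v_k$ variables can be decided in time

$$q^{(1-\eta)N}N^{O(1)}\le2^{(1-\eta/2)v_k}\,v_k^{O(1)}.$$

Given a formula in $v$ variables, take the largest $k$ with $v_k\le v$. Since $v_{k+1}/v_k\to2$, we have $v_k\ge v/3$ for large $v$. Try every assignment to $v-v_k$ of the variables, and solve each remaining formula as above. The total time is at most $2^{(1-\eta/6)v}v^{O(1)}$. As $\eta$ does not depend on $r$, this contradicts SETH. ∎

### 5.2 Sparse Potentials

Parts (b) and (c) of Theorem 3 show that, under SETH, sparsity does not give exact inference in polynomial time. For approximate inference, the two factorizations behave very differently. In this section, each set is given as a list of configurations, and each potential or weight function as a list of its non-zero rational entries.

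A *DNNF circuit* is a circuit of AND and OR gates over literals in which the inputs of each AND gate involve disjoint sets of variables. Meel and de Colnet [17, Theorem 2], extending [3], give a randomized algorithm that estimates the number of satisfying assignments of such a circuit within a factor $1\pm\epsilon$, with probability at least $1-\delta$. Its time is polynomial in the circuit size, $1/\epsilon$ and $\log(1/\delta)$. Our use of it is in the spirit of the reduction for probabilistic databases in [5]. The hardness proof adapts Orponen's encoding of formulas by Dempster's rule [18].

**Theorem 4** *(I) Let $\underline P$ be $m$-Markov with non-negative potentials, and let $\overline P(E)>0$. For any subset $Y$ of a clique space, $\underline P(Y^\uparrow|E)$ and $\overline P(Y^\uparrow|E)$ can be estimated within a factor $1\pm\epsilon$, with probability at least $1-\delta$, in time polynomial in the input length, $1/\epsilon$ and $\log(1/\delta)$.*

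*(II) For priors given by Dempster's rule with at most two focal sets per clique, it is NP-hard to approximate $\underline P(\mathbf x=1|E)$ within any fixed additive error below $1/2$, even when $\underline P(E)>0$.*

*Proof.* (I) Let $H=\bigcap_{\mathbf C}(H^{\mathbf C})^\uparrow$ be either $Y^\uparrow\cap E$ or $\bar Y^\uparrow\cap E$. Pass 1, restricted to the listed sets, computes $\underline P(H)$ exactly in polynomial time. Each posterior bound is a ratio $a/(a+a')$ of non-negative terms, one of them a lower probability and the other an upper probability. It therefore suffices to estimate $\overline P(H)$ within a factor $1\pm\epsilon/3$, for $\epsilon\le1$.

Scale the potentials to integers. Give each clique its own string of bits, read as an integer $\xi_{\mathbf C}$. Assign to its listed sets $A$ disjoint intervals $I_{\mathbf C,A}$ of $\phi_{\mathbf C}(A)$ integers each. Polynomially many bits suffice. An interval is a union of linearly many dyadic intervals, so membership in it is a short disjunction of conjunctions of literals.

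Root the junction tree. For each listed set $A$ at $\mathbf C$ and each $y\in A\cap H^{\mathbf C}$, define the gate

$$G(\mathbf C,A,y)=(\xi_{\mathbf C}\in I_{\mathbf C,A})\ \wedge\bigwedge_{\mathbf D\text{ child of }\mathbf C}\ \bigvee_{A',y'}G(\mathbf D,A',y').$$

The disjunction is over those gates at $\mathbf D$ with $A'_{\mathbf S}=A_{\mathbf S}$ and $y'_{\mathbf S}=y_{\mathbf S}$, where $\mathbf S=\mathbf C\cap\mathbf D$. The output is the disjunction of all gates at the root. Different subtrees use different bits, so this is a DNNF circuit of polynomial size.

An assignment to the bits selects at most one listed set in each clique. The circuit accepts exactly when every clique has a selected set, these sets are consistent, and their rectangle contains a point of $H$. The number of accepted assignments is thus $\sum_{R\cap H\ne\emptyset}\Phi(R)$ for the scaled potentials. By (3), this is a known multiple of $\overline P(H)$. Apply [17].

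(II) Take a CNF formula with $v\ge1$ variables and $J$ clauses, and put $\eta=2^{-2v-1}$. Let $\mathbf y$ range over $\{0,\dots,J\}$. The cliques are $\{\mathbf y,\mathbf z_i\}$ for $0\le i\le v$, with each $\mathbf z_i$ binary, together with an isolated binary variable $\mathbf x$.

For $i\ge1$ and $a\in\{0,1\}$, let $F_i^a$ consist of 0 and the indices of the clauses not satisfied by setting the $i$th Boolean variable to $a$. Give weight $1/2$ to each of the two sets $F_i^a\times\{0,1\}$. In clique 0, give weight $\eta^2$ to $\{0\}\times\{0,1\}$ and $1-\eta^2$ to the whole space. For $\mathbf x$, give weight $\eta$ to $\{0\}$ and $1-\eta$ to $\{1\}$.

Let $E=\{\mathbf y=0\}$. Every intersection of focal sets meets $E$, so $Z=1$. If the formula has $M$ satisfying assignments, then

$$p=\underline P(E)=\eta^2+(1-\eta^2)M2^{-v},\qquad \underline P(\mathbf x=1|E)=\frac{(1-\eta)p}{(1-\eta)p+\eta}.$$

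If $M=0$, the posterior is at most $\eta$. If $M\ge1$, then $p\ge2^{-v}$, and the posterior is at least $1-2^{-v}$. ∎

## 6 Conclusion

Exact inference from a single factorization takes the following steps.

1. Build one junction tree for whichever transform factors.
2. Attach to each clique the signed tables of passes 1 and 2 for a Möbius factorization, or of passes 3 and 4 for a commonality factorization.
3. For each observation, zero the entries whose inner set is not contained in it.
4. Send the messages (10).
5. Read off the joint bounds from (12), and combine them by (2).

The second Markov condition of [7] is therefore a matter of speed only. Where both factorizations are available on small cliques, the original algorithm remains the faster one. Where only one is available, the cost per clique rises from $2^N$ to $3^N$, and under SETH this cannot be avoided.

Two questions remain. The graphs in Theorem 3 have a clique with many neighbors, and we do not know the optimal base when the junction tree of maximal cliques has bounded degree. Also, the approximation in Theorem 4 uses non-negativity, and we do not know whether it extends to 2-monotone priors with sparse signed potentials.

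## References

[1] N. Alon, B. Bukh, and B. Sudakov. Discrete Kakeya-type problems and small bases. *Israel Journal of Mathematics*, 174, 2009.

[2] A. Amarilli, P. Bourhis, and P. Senellart. Provenance circuits for trees and treelike instances. *ICALP*, 2015.

[3] M. Arenas, L. A. Croquevielle, R. Jayaram, and C. Riveros. When is approximate counting for conjunctive queries tractable? *STOC*, 2021.

[4] C. Beeri, R. Fagin, D. Maier, and M. Yannakakis. On the desirability of acyclic database schemes. *Journal of the ACM*, 30, 1983.

[5] T. van Bremen and K. S. Meel. Probabilistic query evaluation: the combined FPRAS landscape. *PODS*, 2023.

[6] L. Chrisman. Incremental conditioning of lower and upper probabilities. *International Journal of Approximate Reasoning*, 13, 1995.

[7] L. Chrisman. Propagation of 2-monotone lower probabilities on an undirected graph. *UAI*, 1996. arXiv:1302.3569.

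[8] M. Cygan, H. Dell, D. Lokshtanov, D. Marx, J. Nederlof, Y. Okamoto, R. Paturi, S. Saurabh, and M. Wahlström. On problems as hard as CNF-SAT. *ACM Transactions on Algorithms*, 12, 2016.

[9] R. Fagin and J. Y. Halpern. A new approach to updating beliefs. *Uncertainty in Artificial Intelligence 6*, 1991.

[10] F. Foucaud, E. Galby, L. Khazaliya, S. Li, F. Mc Inerney, R. Sharma, and P. Tale. Problems in NP can admit double-exponential lower bounds when parameterized by treewidth or vertex cover. arXiv:2307.08149.

[11] R. Impagliazzo and R. Paturi. On the complexity of $k$-SAT. *Journal of Computer and System Sciences*, 62, 2001.

[12] R. Jiroušek. Local computations in Dempster–Shafer theory of evidence. *International Journal of Approximate Reasoning*, 53, 2012.

[13] R. Jiroušek and P. P. Shenoy. Conditioning in decomposable compositional models in valuation-based systems. *IPMU*, 2012.

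[14] R. Jiroušek, J. Vejnarová, and M. Daniel. Compositional models of belief functions. *ISIPTA*, 2007.

[15] S. Kopparty, V. F. Lev, S. Saraf, and M. Sudan. Kakeya-type sets in finite vector spaces. arXiv:1003.3736.

[16] D. Lokshtanov, D. Marx, and S. Saurabh. Known algorithms on graphs of bounded treewidth are probably optimal. *SODA*, 2011.

[17] K. S. Meel and A. de Colnet. #CFG and #DNNF admit FPRAS. *SODA*, 2026. arXiv:2406.18224.

[18] P. Orponen. Dempster's rule of combination is #P-complete. *Artificial Intelligence*, 44, 1990.

[19] G. Shafer. *A Mathematical Theory of Evidence*. Princeton University Press, 1976.

[20] G. Shafer and P. P. Shenoy. Probability propagation. *Annals of Mathematics and Artificial Intelligence*, 2, 1990.

[21] L. S. Shapley. Cores of convex games. *International Journal of Game Theory*, 1, 1971.

[22] P. P. Shenoy and G. Shafer. Axioms for probability and belief-function propagation. *Uncertainty in Artificial Intelligence 4*, 1990.

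[23] L. A. Wasserman and J. B. Kadane. Bayes' theorem for Choquet capacities. *Annals of Statistics*, 18, 1990.

[24] H. Xu. Computing marginals for arbitrary subsets from marginal representation in Markov trees. *Artificial Intelligence*, 74, 1995.
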